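\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Second-Order Gradient Dynamics for Strongly Quasiconvex Functions without Quasar-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The known exponential convergence theorems for second-order gradient systems governed by a strongly quasiconvex function rely on an additional quasar-convexity inequality. We determine what happens without it. Under any positive amount of Hessian-driven damping, every trajectory converges exponentially, with an exponent depending only on the damping parameters, the modulus and the dimension. Under viscous damping alone, the values converge at the rate $o(1/t)$, and at the rate $\mathcal O(t^{-p/(2-p)})$ if the function grows at most like the $p$-th power of the distance to its minimizer, $1<p<2$. These exponents are optimal already in the plane, so exponential convergence can fail. We also sharpen the exponent under quasar-convexity, and reduce the complexity bound of the heavy ball method from quadratic to linear in the condition number.
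\end{abstract}

\section{Introduction}

Let $h:\R^n\to\R$ be differentiable, and consider the problem
\begin{equation}\label{min.h}
 \min_{x\in\R^n}h(x).
\end{equation}
A classical approach to \eqref{min.h}, due to Polyak \cite{P2}, is to follow or to discretize the trajectories of
\begin{equation}\label{HB}
 \ddot x(t)+\alpha\dot x(t)+\nabla h(x(t))=0,\qquad \alpha>0.
\end{equation}
This is the case $\beta=0$ of the system with Hessian-driven damping \cite{AABR},
\begin{equation}\label{DIN}
 \ddot x(t)+\alpha\dot x(t)+\beta\nabla^2h(x(t))\dot x(t)+\nabla h(x(t))=0,\qquad\beta\ge0.
\end{equation}
Both systems converge exponentially when $h$ is strongly convex. The convergence of \eqref{HB} for quasiconvex functions was studied in \cite{GOM}.

Between these two classes lie the strongly quasiconvex functions \cite{P}, which have a unique minimizer $\overline x$ \cite{Lara}. For such a function, with modulus $\gamma>0$, Lara, Marcavillaca and Vuong \cite{LMV} showed that the first-order gradient flow always converges exponentially. Their theorem for \eqref{HB}, \cite[Theorem 23]{LMV}, requires in addition some $\kappa>0$ such that
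\begin{equation}\label{quasar}
 \ip{\nabla h(x)}{x-\overline x}\ge\kappa\,(h(x)-h(\overline x))
\end{equation}
along the trajectories. This quasar-convexity inequality was used earlier in \cite{CEG}. The theorem was extended to \eqref{DIN} by Hadjisavvas, Lara, Marcavillaca and Vuong \cite[Theorem 5]{HLMV}, and to implicit Hessian-driven damping by Gao, Sun and He \cite[Theorem 3.1]{GSH}. Both extensions assume \eqref{quasar} and restrict $\alpha$ and $\beta$, and all these exponents vanish as $\kappa\to0$. On the other hand, \eqref{quasar} does not follow from strong quasiconvexity \cite[Subsection 3.2]{HLMV}. It is therefore natural to ask which rates strong quasiconvexity guarantees by itself.

Our first contribution removes \eqref{quasar} for all $\alpha,\beta>0$ (Theorem \ref{th:hess}). The exponent is uniform over all $C^1$ functions on $\R^n$ with a given modulus. The proof follows the diameter of the sublevel sets and uses a packing argument.

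Our second contribution concerns \eqref{HB}. Theorem \ref{th:visc} gives polynomial rates without \eqref{quasar}, and contains \cite[Theorem 23]{LMV} with an exponent that is asymptotically exact for small $\alpha$. Theorem \ref{th:slow} shows that the polynomial exponents cannot be improved. In particular, for $n\ge2$, assumption \eqref{quasar} can be dropped from the exponential convergence theorem if and only if $\beta>0$.

Our third contribution concerns the heavy ball method when $\nabla h$ is $L$-Lipschitz. Its linear convergence was proved in \cite[Theorem 25]{LMV}; see \cite{GSH,HLMV,KL} for related schemes and larger classes of functions. The contraction factors in \cite{LMV} and \cite[Theorem 4.1]{GSH} are no better than $1-\gamma^2/(4L^2)$. Theorem \ref{th:disc} allows more stepsizes and reaches $1-c\gamma/L$, the best possible order for this method.

Section \ref{sec:2} collects the facts that we quote. Section \ref{sec:3} proves two results on sublevel sets. Section \ref{sec:4} deals with $\beta>0$, and Section \ref{sec:5} with \eqref{HB} and its discretization.

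\section{Preliminaries}\label{sec:2}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm. A function $h:\R^n\to\R$ is strongly quasiconvex with modulus $\gamma>0$ if, for all $x,y\in\R^n$ and $\lambda\in[0,1]$,
\begin{equation}\label{sqc}
 h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2.
\end{equation}

\begin{lemma}[{\cite[Corollary 3]{Lara}}]
A lower semicontinuous strongly quasiconvex function $h:\R^n\to\R$ has exactly one minimizer.
\end{lemma}

The next characterization goes back to \cite{VNC}. The converse with the same modulus is due to Bao and Nam; see \cite[Corollary 3.2]{MHSL}.

\begin{lemma}\label{lem:char}
A differentiable function $h:\R^n\to\R$ is strongly quasiconvex with modulus $\gamma$ if and only if, for all $x,y\in\R^n$,
\begin{equation}\label{char}
 h(y)\le h(x)~\Longrightarrow~\ip{\nabla h(x)}{y-x}\le-\frac\gamma2\|y-x\|^2.
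\end{equation}
\end{lemma}

\emph{From now on we normalize $\overline x=0$ and $h(0)=0$.} Taking $y=0$ in \eqref{char}, and then applying the mean value theorem to $s\mapsto h(sx)-\gamma s^2\|x\|^2/4$, we get
\begin{equation}\label{growth}
 \ip{\nabla h(x)}{x}\ge\frac\gamma2\|x\|^2,\qquad h(x)\ge\frac\gamma4\|x\|^2.
\end{equation}
Hence, for $\ell\ge0$, the set $S(\ell):=\{x:h(x)\le\ell\}$ is compact and convex, and contains $0$. Its diameter is denoted by $D(\ell)$.

The letters $c,C$ stand for positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. In the examples we identify $\R^2$ with $\mathbb C$.

\section{Sublevel Sets of Strongly Quasiconvex Functions}\label{sec:3}

We first bound the size of a sublevel set by the gradient at any one of its points.

\begin{proposition}\label{prop:diam}
Let $h$ be differentiable and strongly quasiconvex with modulus $\gamma>0$. If $h(x)\le\ell$, then
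$$D(\ell)^2\le\frac4{\gamma^2}\|\nabla h(x)\|^2+\frac8\gamma(\ell-h(x)).$$
\end{proposition}

\begin{proof}
By \eqref{char}, $S(h(x))$ lies in the ball with center $x-\nabla h(x)/\gamma$ and radius $\|\nabla h(x)\|/\gamma$. Thus $D(h(x))\le2\|\nabla h(x)\|/\gamma$.

Take $y,z\in S(\ell)$ with $\|y-z\|=D(\ell)$. We may assume $D(\ell)^2>8(\ell-h(x))/\gamma$, so that $\lambda(1-\lambda)\gamma D(\ell)^2/2=\ell-h(x)$ for some $\lambda\in[0,1/2]$. By \eqref{sqc}, both $\lambda y+(1-\lambda)z$ and $\lambda z+(1-\lambda)y$ belong to $S(h(x))$. Therefore
$$D(h(x))^2\ge(1-2\lambda)^2D(\ell)^2=D(\ell)^2-\frac8\gamma(\ell-h(x)),$$
and the claim follows.
\end{proof}

The second result builds a strongly quasiconvex function with prescribed values and normal directions along a curve. For convex functions, counterexamples based on prescribed sublevel sets were developed by Bolte and Pauwels \cite{BP}.

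\begin{proposition}\label{prop:interp}
Let $p\in\,]1,2[$ and $s_0,\Lambda,\mu>0$. Let $y,\zeta:\,]0,s_0]\to\R^n$ be $C^\infty$ maps with $\|y(s)\|+\|\zeta(s)\|\le Cs^{1/p}$, and set
$$q(z,s):=\|z-y(s)\|^2+\ip{\zeta(s)}{z-y(s)}.$$
Suppose that, for all $s,\sigma\in\,]0,s_0]$,
\begin{equation}\label{compat}
 q(y(s),\sigma)\le\begin{cases}\Lambda(s-\sigma),&\sigma\le s,\\ -2\mu(\sigma^{2/p}-s^{2/p}),&\sigma\ge s.\end{cases}
\end{equation}
Then there is $h\in C^1(\R^n)\cap C^\infty(\R^n\setminus\{0\})$, with $\min h=h(0)=0$, such that:
\begin{itemize}
\item[$(a)$] $h$ is strongly quasiconvex with modulus $1/\Lambda$;
\item[$(b)$] $\|\nabla h(z)\|\le C\|z\|^{p-1}$ and $h(z)\le C\|z\|^p$ near $0$;
\item[$(c)$] for $s\le s_0/4$, $h(y(s))=s$ and $\nabla h(y(s))$ is a positive multiple of $\zeta(s)$.
\end{itemize}
\end{proposition}

\begin{proof}
We define $h$ through an equation $F(z,h(z))=0$, where $F$ is strongly convex in $z$.

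\emph{Step 1: a nonsmooth equation.} Put $\lambda(s):=\frac{2\mu}p\min\{s,s_0\}^{2/p-1}$. After decreasing $\mu$, we have $\lambda\le\Lambda$. For $s>0$ define
$$Q(z,s):=\sup_{0<\sigma\le s_0}\{q(z,\sigma)+\omega(\sigma,s)\},\qquad
\omega(\sigma,s):=\begin{cases}\Lambda(\sigma-s),&\sigma\le s,\\ \int_s^\sigma\lambda,&\sigma\ge s.\end{cases}$$
The functions $q(\cdot,\sigma)-\|\cdot\|^2$ are affine with bounded coefficients. Hence $Q(z,s)-\|z\|^2$ is convex in $z$ and Lipschitz in $(z,s)$, and
\begin{equation}\label{Qmon}
 \int_s^{s'}\lambda\le Q(z,s)-Q(z,s')\le\Lambda(s'-s),\qquad s<s'.
\end{equation}
For $s\le s_0$ we have $Q\ge q$, and \eqref{compat} gives $Q(y(s),s)=q(y(s),s)=0$.

Letting $s\to0$ in \eqref{compat} yields $q(0,\sigma)\le-2\mu\sigma^{2/p}$. So $q(z,\sigma)+\omega(\sigma,s)\le\|z\|^2+C\sigma^{1/p}\|z\|-\mu\sigma^{2/p}$. Together with \eqref{Qmon}, this gives
\begin{equation}\label{Qup}
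 Q(z,s)\le C\|z\|^2,\qquad Q(0,s)<0.
\end{equation}
Since $q(z,s)\ge\frac12\|z\|^2-Cs^{2/p}$, there is also $C_0$ such that
\begin{equation}\label{Qlow}
 s\le s_0,~~Q(z,s)\le s^{2/p}~\Longrightarrow~\|z\|\le C_0s^{1/p}.
\end{equation}
Let $B$ be the closed ball with center $0$ and radius $C_0s_0^{1/p}$.

\emph{Step 2: smoothing.} Let $I_1:=[s_0/4,+\infty[$ and $I_l:=[2^{-l-1}s_0,2^{-l+1}s_0]$ for $l\ge2$. Take a smooth partition of unity $\{\chi_l\}$ on $]0,+\infty[$ with $\chi_l$ supported in the interior of $I_l$. Each point lies in at most two supports. Choose $\eta_l>0$ such that $4\eta_l\le s^{2/p}$ and $4\eta_l|\chi_l'(s)|\le\lambda(s)/8$ on $I_l$.

Let $l\ge2$. At a point of $B\times I_l$ where $q=Q$, the function $q(z,\cdot)$ touches $Q(z,\cdot)$ from below, so $\lambda\le-\partial_sq\le\Lambda$ by \eqref{Qmon}. By compactness, after decreasing $\eta_l$,
\begin{equation}\label{near}
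 \tfrac34\lambda\le-\partial_sq\le\tfrac32\Lambda\quad\text{on }\{(z,s)\in B\times I_l:\ q\ge Q-5\eta_l\}.
\end{equation}

For $l\ge1$, mollify $Q-\|z\|^2$ at a sufficiently small scale and add $\|z\|^2-3\eta_l$. This gives a smooth function $Q_l$ on $\R^n\times I_l$ such that $Q_l-\|z\|^2$ is convex in $z$ and
$$Q-4\eta_l\le Q_l\le Q-2\eta_l,\qquad\tfrac34\lambda\le-\partial_sQ_l\le\Lambda.$$
Set $F_1:=Q_1$ and, for $l\ge2$,
$$F_l:=\int\max\{q,Q_l+r\}\,\varphi_l(r)\,dr,$$
where $\varphi_l$ is a smooth even probability density supported in $[-\eta_l,\eta_l]$. Then $F_l$ is smooth, $F_l-\|z\|^2$ is convex in $z$, and $Q-4\eta_l\le F_l\le Q$. For $l\ge2$, $F_l=q$ near each point $(y(s),s)$. Moreover, $\partial_sF_l$ is a convex combination of $\partial_sq$ and $\partial_sQ_l$, in which $\partial_sq$ has zero weight unless $q\ge Q-5\eta_l$.

Let $F:=\sum_l\chi_lF_l$. Then $F-\|z\|^2$ is convex in $z$, $Q-s^{2/p}\le F\le Q$, and $F=q$ near $(y(s),s)$ for $s\le s_0/4$. We have
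$$\partial_sF=\sum_l\chi_l\,\partial_sF_l+\sum_l\chi_l'\,(F_l-Q),$$
and the last sum is at most $\lambda/4$ in absolute value. By \eqref{Qlow} and \eqref{near},
\begin{equation}\label{Fs}
 F(z,s)=0~\Longrightarrow~\tfrac12\lambda(s)\le-\partial_sF(z,s)\le2\Lambda.
\end{equation}

\emph{Step 3: the function.} Let $z\ne0$. Then $F(z,s)>0$ for small $s$ by \eqref{Qlow}, and $F(z,s)\to-\infty$ as $s\to+\infty$ by \eqref{Qmon}. By \eqref{Fs}, $F(z,\cdot)$ has exactly one zero, which we call $h(z)$. Put $h(0):=0$. For $s>0$ we have $h(z)\le s$ if and only if $F(z,s)\le0$. Since $F(0,s)<0$, $h$ is continuous at $0$. Away from $0$, the implicit function theorem shows that $h$ is smooth, with $\nabla h=\nabla_zF/(-\partial_sF)$. This proves $(c)$.

Let $s=h(z)\in\,]0,s_0]$. Convexity and \eqref{Qup} give
$$\|z\|\,\|\nabla_zF(z,s)\|\le\max_{\|z'-z\|\le\|z\|}F(z',s)\le C\|z\|^2.$$
By \eqref{Fs} and \eqref{Qlow}, $\|\nabla h(z)\|\le C\|z\|s^{1-2/p}\le C\|z\|^{p-1}$. Hence $h\in C^1(\R^n)$ and $(b)$ holds.

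Finally, if $h(z')\le h(z)=s$ and $z\ne0$, then
$$0\ge F(z',s)\ge\ip{\nabla_zF(z,s)}{z'-z}+\|z'-z\|^2.$$
Dividing by $-\partial_sF\le2\Lambda$ gives \eqref{char} with $\gamma=1/\Lambda$, and $(a)$ follows from Lemma \ref{lem:char}.
\end{proof}

\section{Second-Order Dynamics with Hessian-Driven Damping}\label{sec:4}

In this section $\alpha,\beta>0$, $a:=1-\alpha\beta$, and $h$ is a $C^1$ strongly quasiconvex function with modulus $\gamma>0$. As observed in \cite{AABR}, system \eqref{DIN} can be written without second derivatives. With $w:=\dot x+\beta\nabla h(x)$, it becomes
\begin{equation}\label{sys}
 \dot x=w-\beta\nabla h(x),\qquad\dot w=-\alpha w-a\nabla h(x).
\end{equation}
We take \eqref{sys} as the meaning of \eqref{DIN} for $C^1$ functions. Local solutions exist by Peano's theorem, and the estimates below show that they stay bounded and so extend to $[0,+\infty[$.

Two relations will be used repeatedly. First, if $h(z)\le h(x(t))$ on an interval, then \eqref{char} gives, almost everywhere on it,
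\begin{equation}\label{fejer}
 \frac d{dt}\|x(t)-z\|\le\|w(t)\|-\frac{\beta\gamma}2\|x(t)-z\|.
\end{equation}
This is a perturbed form of the property behind the self-contractedness of quasiconvex gradient flows \cite{DLS}. Second, \eqref{sys} implies $\beta\dot w+w=a\dot x$. Writing $e_t(\tau):=e^{-(t-\tau)/\beta}$, we obtain for $s\le t$
\begin{equation}\label{memory}
 w(t)=e_t(s)w(s)+\frac a\beta\int_s^te_t(\tau)\dot x(\tau)\,d\tau.
\end{equation}
For continuous $f$, Fubini's theorem gives
\begin{equation}\label{average}
 \int_s^te_tf=e_t(s)\int_s^tf+\int_s^te_t'(\tau)\Big(\int_\tau^tf\Big)d\tau,\qquad e_t(s)+\int_s^te_t'=1.
\end{equation}
Thus the integral in \eqref{memory} is an average of the increments $x(t)-x(\tau)$, $\tau\in[s,t]$.

The next lemma says that a trajectory cannot remain for long close to the lowest sublevel set that it visits, unless this set is small.

\begin{lemma}\label{lem:window}
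Assume $0<a<1$. Given $0\le s<T$, let
$$K:=S\Big(\min_{t\in[s,T]}h(x(t))\Big),\qquad d:=\max_{t\in[s,T]}{\rm dist}(x(t),K).$$
There are $C_1,\sigma>0$, depending only on $\alpha,\beta,\gamma$, such that
$$\|w(T)\|+{\rm diam}\,K\le C_1e^{-\sigma(T-s)}\big(\|w(s)\|+D(h(x(s)))\big)+C_1d.$$
\end{lemma}

\begin{proof}
Let $s\le\tau\le t\le T$. Applying \eqref{fejer} to the projection of $x(\tau)$ onto $K$, we get
$$\|x(t)-x(\tau)\|\le2d+\int_\tau^t\|w\|.$$
Use \eqref{average} with $f=\dot x$ and with $f=\|w\|$. Then \eqref{memory} gives
$$\|w(t)\|\le U(t)+\frac{2ad}\beta,\qquad U(t):=e_t(s)\|w(s)\|+\frac a\beta\int_s^te_t\|w\|.$$
Since $1-a=\alpha\beta$, we have $\dot U=(a\|w\|-U)/\beta\le-\alpha U+2a^2d/\beta^2$. Consequently,
$$\|w(t)\|\le e^{-\alpha(t-s)}\|w(s)\|+\frac{2ad}{\alpha\beta^2}.$$
Insert this in \eqref{fejer}, and put $2\sigma:=\min\{\alpha,\beta\gamma/2\}$. For every $z\in K$,
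$$\|x(T)-z\|\le e^{-2\sigma(T-s)}\big(\|x(s)-z\|+(T-s)\|w(s)\|\big)+\frac{4ad}{\alpha\beta^3\gamma}.$$
As $\|x(s)-z\|\le D(h(x(s)))$ and $(T-s)e^{-\sigma(T-s)}\le1/\sigma$, the lemma follows.
\end{proof}

We can now prove exponential convergence with no assumption of type \eqref{quasar}.

\begin{theorem}\label{th:hess}
For all $\alpha,\beta,\gamma>0$ and $n\ge1$ there is $r=r(\alpha,\beta,\gamma,n)>0$ with the following property. If $h\in C^1(\R^n)$ is strongly quasiconvex with modulus $\gamma$, then every solution of \eqref{sys} satisfies
$$\|x(t)\|+\|w(t)\|+h(x(t))=\mathcal O(e^{-rt}).$$
If $\alpha\beta+\gamma\beta^2/2>1$, then $r$ can be taken independent of $n$.
\end{theorem}

\begin{proof}
Since $h$ is Lipschitz on bounded sets, it suffices to estimate $x$ and $w$.

\emph{Case 1: $a<\gamma\beta^2/2$.} If $a=0$, then $w(t)=e^{-\alpha t}w(0)$, and we conclude by \eqref{fejer} with $z=0$. Otherwise, let $y:=x-\beta w/a$, so that $\dot y=(x-y)/\beta$. By \eqref{growth}, the function $V:=\frac12\|x\|^2+\frac{|a|}2\|y\|^2$ satisfies
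$$\dot V\le-\frac{\beta\gamma}2\|x\|^2+\frac a\beta\cdot\begin{cases}\|x-y\|^2,&a<0,\\ \|x\|^2-\|y\|^2,&a>0.\end{cases}$$
Both right-hand sides are negative definite in $(x,y)$. Hence $\dot V\le-2rV$ for some $r=r(\alpha,\beta,\gamma)>0$.

\emph{Case 2: $0<a<1$.} Define
$$E(t):=h(x(t))+\frac1{2a}\|w(t)\|^2,\qquad Z(t):=D(E(t))+\|w(t)\|.$$
Proposition \ref{prop:diam} gives $D(E)^2\le4\|\nabla h(x)\|^2/\gamma^2+4\|w\|^2/(a\gamma)$. So, for some $c_1=c_1(\alpha,\beta,\gamma)>0$,
\begin{equation}\label{Edot}
 \dot E=-\beta\|\nabla h(x)\|^2-\frac\alpha a\|w\|^2\le-c_1Z^2.
\end{equation}
In particular, $x(t)\in S(E(s))$ for $t\ge s$. By \eqref{memory} and \eqref{average},
\begin{equation}\label{Zmon}
 Z(t)\le C_2Z(s)\quad\text{for }t\ge s,\qquad C_2:=1+1/\beta.
\end{equation}
Choose $\tau>0$ such that
$$\frac{c_1\tau}{4C_2^2}\ge\frac{C_2^2}{2a},\qquad C_1C_2e^{-\sigma\tau}\le\frac1{4C_2}.$$
Put $\varepsilon:=1/(4C_2(C_1+2))$, take an integer $N>(1+2/\varepsilon)^n$, and let $T_0:=2N\tau$. We claim that
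\begin{equation}\label{halve}
 Z(t_0+T_0)\le\tfrac12Z(t_0),\qquad\forall~t_0\ge0.
\end{equation}

Suppose that this fails at $t_0$, and write $Z_0:=Z(t_0)$. By \eqref{Zmon}, $Z_0>0$ and
$$\frac{Z_0}{2C_2}\le Z(t)\le C_2Z_0\quad\text{on }[t_0,t_0+T_0].$$
For $t\in[t_0,t_0+T_0-\tau]$, relation \eqref{Edot} and the choice of $\tau$ give $E(t)-E(t+\tau)\ge\|w(t)\|^2/(2a)$. In other words,
\begin{equation}\label{sandwich}
 E(t+\tau)\le h(x(t))\le E(t).
\end{equation}
Let $s_l:=t_0+2l\tau$ and $S_l:=S(E(s_l))$, so that $S_0\supseteq\dots\supseteq S_N$. For $l<N$, let $z_l$ be a point of $S_l$ farthest from $S_{l+1}$, and put $d_l:={\rm dist}(z_l,S_{l+1})$.

Apply Lemma \ref{lem:window} on $[s_l,s_l+\tau]$. By \eqref{sandwich}, $S_{l+1}\subseteq K\subseteq S_l$. Hence $d\le d_l$ and $D(E(s_l+\tau))\le{\rm diam}\,K+2d_l$. It follows that
$$\frac{Z_0}{2C_2}\le Z(s_l+\tau)\le C_1e^{-\sigma\tau}Z(s_l)+(C_1+2)d_l\le\frac{Z_0}{4C_2}+(C_1+2)d_l,$$
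so $d_l\ge\varepsilon Z_0$. Since the sets $S_l$ are nested, the points $z_0,\dots,z_{N-1}$ are at mutual distance at least $\varepsilon Z_0$. They also satisfy $\|z_l\|\le Z_0$. Comparing volumes of balls gives $N\le(1+2/\varepsilon)^n$, a contradiction.

By \eqref{Zmon} and \eqref{halve}, $\|x(t)\|+\|w(t)\|\le Z(t)\le2C_2Z(0)\,2^{-t/T_0}$. Thus $r=(\ln2)/T_0$ is admissible.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] Theorem \ref{th:hess} removes from \cite[Theorem 5]{HLMV}, for $\beta>0$, the assumption \eqref{quasar}, the second derivatives and the restrictions on $\alpha,\beta$. In Case 2 our exponent is exponentially small in $n$, and we do not claim that it is optimal.
\item[$(ii)$] The system $\ddot z+\alpha\dot z+\nabla h(z+\beta\dot z)=0$ of \cite{GSH} is covered too. Indeed, $x:=z+\beta\dot z$ and $w:=a\dot z$ solve \eqref{sys}, and $\beta\dot z+z=x$ shows that $z$ and $\dot z$ decay exponentially.
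\end{itemize}
\end{remark}

\section{Second-Order Dynamics with Viscous Damping and Discretization}\label{sec:5}

\subsection{Continuous dynamical system}

We now consider solutions of \eqref{HB} on $[0,+\infty[$. The energies below belong to the family used in \cite{ADR,LMV}.

\begin{theorem}\label{th:visc}
Let $h$ be differentiable and strongly quasiconvex with modulus $\gamma>0$. Let $x$ solve \eqref{HB}, and set $\mathcal E(t):=h(x(t))+\|x(t)\|^2+\|\dot x(t)\|^2$. Then:
\begin{itemize}
\item[$(a)$] $\mathcal E(t)=o(1/t)$.
\item[$(b)$] If $h(z)\le C\|z\|^p$ near $0$ for some $p\in\,]1,2[$, then $\mathcal E(t)=\mathcal O(t^{-p/(2-p)})$.
\item[$(c)$] If \eqref{quasar} holds along $x$ with $\kappa\in\,]0,2]$, then $\mathcal E(t)=\mathcal O(e^{-rt})$ for every $r\in\,]0,\alpha[$ such that
\begin{equation}\label{rate}
 \frac{2r}{\kappa(2\alpha-r)}+\frac{r(\alpha-r)}\gamma<1.
\end{equation}
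\end{itemize}
\end{theorem}

\begin{proof}
Let $\Sigma:=h(x)+\frac14\|\dot x\|^2+\frac14\|\dot x+\alpha x\|^2$ and $R:=(\|x\|^2+\|\dot x\|^2)^{1/2}$. Then $\Sigma\asymp\mathcal E$ and, by \eqref{growth},
$$\dot\Sigma=-\frac\alpha2\big(\|\dot x\|^2+\ip{\nabla h(x)}x\big)\le-cR^2.$$
Thus $\liminf R=0$. As $\Sigma$ is nonincreasing and $h$ is continuous, $\Sigma\to0$, and so $R\to0$. We may assume that $\Sigma$ never vanishes.

$(a)$: Since $\nabla h(0)=0$, we have $\Sigma=o(R)$. Hence $\frac d{dt}\Sigma^{-1}\ge cR^2/\Sigma^2\to+\infty$.

$(b)$: For large $t$ we have $\Sigma\le CR^p$, and hence $\frac d{dt}\Sigma^{1-2/p}\ge c$.

$(c)$: Put $\lambda:=\alpha-r/2$ and
$$\Sigma_r:=h(x)+\frac12\|\dot x+\lambda x\|^2-\frac{\lambda r}4\|x\|^2.$$
Differentiating, and using \eqref{quasar}, \eqref{growth} and \eqref{rate}, we find
\begin{align*}
 \dot\Sigma_r+r\Sigma_r&=rh(x)+\frac{\lambda r(\alpha-r)}2\|x\|^2-\lambda\ip{\nabla h(x)}x\\
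 &\le\lambda\Big(\frac r{\lambda\kappa}+\frac{r(\alpha-r)}\gamma-1\Big)\ip{\nabla h(x)}x\le0.
\end{align*}
Since $\kappa\le2$, \eqref{rate} gives $r(\alpha-r)/\gamma<1-r/(2\lambda)=(\alpha-r)/\lambda$, that is, $\lambda r<\gamma$. By \eqref{growth},
$$\Big(1-\frac{\lambda r}\gamma\Big)h(x)+\frac12\|\dot x+\lambda x\|^2\le\Sigma_r(t)\le\Sigma_r(0)e^{-rt},$$
and the left-hand side is at least $c\,\mathcal E(t)$.
\end{proof}

\begin{remark}\label{rem:rate}
Since \eqref{quasar} persists when $\kappa$ is decreased, part $(c)$ contains \cite[Theorem 23]{LMV}. The exponent in \cite[Theorem 5]{HLMV} is $\alpha\kappa/(\kappa+2)$, for $\alpha^2\le\gamma(\kappa+2)^2/(8\kappa)$. At this value the left-hand side of \eqref{rate} is at most $\frac2{\kappa+4}+\frac14<1$, so $(c)$ allows strictly larger exponents. Any fixed fraction, less than one, of $2\alpha\kappa/(\kappa+2)$ is admissible for small $\alpha$; for $\kappa=1$ this is the exponent $2\alpha/3$ known from \cite{ADR}. For arbitrary $\alpha>0$ one may take
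$$r_0:=\frac12\min\Big\{\frac{2\alpha\kappa}{\kappa+2},\frac\gamma\alpha\Big\}.$$
\end{remark}

\subsection{Optimality of the rates}

We start with part $(c)$.

\begin{proposition}\label{prop:rot}
Let $\alpha,\gamma>0$ and $\kappa\in\,]0,2[$. There are $h\in C^1(\R^2)$, strongly quasiconvex with modulus $\gamma$ and satisfying \eqref{quasar} everywhere, and a solution of \eqref{HB} with $h(x(t))=He^{-\rho t}$, where $H>0$ and $\rho<2\alpha\kappa/(\kappa+2)$.
\end{proposition}

\begin{proof}
Let $b:=2/\kappa-1>0$. Take a smooth $2\pi$-periodic $f$ with $f(0)=0$ and $-1<f'\le f'(0)=b$. For $\varepsilon>0$ and $\tau\in\R$, put $N_\tau(z):=\|z\|^2e^{-2\varepsilon f(\arg z-\tau)}$. These functions are $C^1$, and their Hessians on $\R^2\setminus\{0\}$ tend uniformly to $2I$ as $\varepsilon\to0$. So they are strongly convex with modulus $1$ for small $\varepsilon$.

For $z\ne0$, the function $\tau\mapsto\ln\|z\|+\varepsilon\tau-\varepsilon f(\arg z-\tau)$ has derivative $\varepsilon(1+f')>0$ and a unique zero $\tau(z)$. Define $h(z):=He^{-2\varepsilon\tau(z)}$ and $h(0):=0$. With $\tau=\tau(z)$ and $f'$ evaluated at $\arg z-\tau$, we have $h(z)=HN_\tau(z)$ and
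$$\nabla h(z)=\frac{2h(z)}{1+f'}\,\frac{(1-i\varepsilon f')z}{\|z\|^2}=\frac H{1+f'}\nabla N_\tau(z).$$
Hence $h\in C^1(\R^2)$ and \eqref{quasar} holds. If $h(z')\le h(z)$, then $N_\tau(z')\le N_\tau(z)$, so \eqref{char} holds with modulus $H/(1+b)$.

Along $x(t):=e^{(i-\varepsilon)\omega t}$ we have $\tau=\omega t$ and $\nabla h(x)=\kappa H(1-i\varepsilon b)x$. Thus $x$ solves \eqref{HB} when
$$\varepsilon\omega=\frac{\alpha(1-b\varepsilon^2)}{2+b-b\varepsilon^2},\qquad\kappa H=(1-\varepsilon^2)\omega^2+\alpha\varepsilon\omega.$$
Then $\rho=2\varepsilon\omega<2\alpha/(2+b)=2\alpha\kappa/(\kappa+2)$. Finally, $H\to+\infty$ as $\varepsilon\to0$, so the modulus exceeds $\gamma$ for small $\varepsilon$.
\end{proof}

The function $\frac\gamma2\|x\|^2$ allows no exponent above $\min\{\alpha,4\gamma/\alpha\}$. Therefore $r_0$ in Remark \ref{rem:rate} is optimal within a factor $8$ for all parameters, and \eqref{rate} is asymptotically exact as $\alpha\to0$.

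We turn to parts $(a)$ and $(b)$. The slow trajectory will spiral around a slowly shrinking lens. It loses speed along the two arcs of the lens. It regains this speed at the two corners, where $h$ can drop considerably while the sublevel set hardly moves. We need an elementary inequality.

\begin{lemma}\label{lem:arc}
Let $f$ be continuous with values in $[0,1]$, and let $X_f(a,b):=\int_a^bf(\tau)ie^{i\tau}d\tau$. If $|b-a|\le\pi$, then
$$-\ip{e^{ia}}{X_f(a,b)}\ge\frac1{4\pi}\Big(\int_a^bf\Big)^2\ge\frac1{4\pi}\|X_f(a,b)\|^2.$$
If $f$ is $\pi$-periodic, the inequality between the outer terms holds for all $a,b$.
\end{lemma}

\begin{proof}
Let $I:=|\int_a^bf|\le\pi$. The left-hand side is the integral of $f(\tau)\sin|\tau-a|$ over the interval with endpoints $a,b$. There $\sin|\tau-a|\ge\sin(I/4)$ outside a set of measure at most $I/2$. So the integral is at least $\frac I2\sin\frac I4\ge I^2/(4\pi)$. If $f$ is $\pi$-periodic, then $X_f(a,\cdot)$ is $2\pi$-periodic.
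\end{proof}

Fix $m>1$ and two smooth, nonzero, $\pi$-periodic functions $k,j:\R\to[0,1]$ whose supports are at distance at least $1$. For instance, take them supported within $1/4$ of $\pi\mathbb Z$ and of $\frac\pi2+\pi\mathbb Z$, respectively. For $\psi\ge1$ and $\varepsilon>0$, set
\begin{gather*}
 \varrho(\psi):=\psi^{-m}\Big(k(\psi)+\frac1\psi\Big),\qquad\xi(\psi):=-\int_\psi^\infty\varrho(\tau)ie^{i\tau}d\tau,\\
 \vartheta(\psi):=\varepsilon\Big(j(\psi)+\frac1\psi\Big),\qquad\nu(\psi):=e^{i(\psi-\vartheta(\psi))},\qquad W(\psi):=\psi^{-2m}\Big(j(\psi)+\frac1\psi\Big).
\end{gather*}
The spiral $\xi$ has radius of curvature $\varrho$, and $\nu$ is its outer normal tilted by the angle $\vartheta$. With $A:=2^{m+4}\pi+1$, let
$$P(b,a):=\|\xi(b)-\xi(a)\|^2+Aa^{-m}\ip{\nu(a)}{\xi(b)-\xi(a)}.$$

\begin{lemma}\label{lem:spiral}
We have $\|\xi(a)\|\le8\pi a^{-m}$. Moreover, there are $c,C>0$, independent of $\varepsilon$, such that for all small $\varepsilon$ and all $a,b\ge1/\varepsilon$,
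$$P(b,a)\le C\int_b^aW\quad\text{if }b\le a,\qquad P(b,a)\le-c\varepsilon\int_a^b\frac{W(\tau)}\tau d\tau\quad\text{if }b\ge a.$$
\end{lemma}

\begin{proof}
For $1\le a\le b$, let
$$J(a,b):=\ip{e^{ia}}{\xi(a)-\xi(b)}=\int_a^b\varrho(\tau)\sin(\tau-a)\,d\tau.$$
By Fubini's theorem,
\begin{equation}\label{mix}
 \xi(b)-\xi(a)=\int_a^\infty\Big(\frac m{T^{m+1}}X_k(a,\min\{b,T\})+\frac{m+1}{T^{m+2}}X_1(a,\min\{b,T\})\Big)dT.
\end{equation}
The weights have total mass at most $2a^{-m}$. The Cauchy--Schwarz inequality and Lemma \ref{lem:arc} therefore give
\begin{equation}\label{J1}
 \|\xi(b)-\xi(a)\|^2\le8\pi a^{-m}J(a,b).
\end{equation}
In particular, $\|\xi(b)-\xi(a)\|\le8\pi a^{-m}$, and letting $b\to+\infty$ bounds $\|\xi(a)\|$. We also have
\begin{equation}\label{J2}
 J(a,b)\ge c\int_a^bT^{-m-1}dT,\qquad b\ge a+1.
\end{equation}
For $b\le a+\pi$, this follows from $\varrho(\tau)\ge\tau^{-m-1}$. For $b>a+\pi$, \eqref{mix} gives $J(a,b)\ge\int_a^bT^{-m-1}G(T)dT$, where $G(T):=-\ip{e^{ia}}{X_k(a,T)}$. The function $G$ is nonnegative, $2\pi$-periodic and $1$-Lipschitz, and $G(a+\pi)\ge c$ by Lemma \ref{lem:arc}. Hence, with $a_l:=a+2\pi l$,
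$$\int_{a_l}^{a_l+\pi}T^{-m-1}G(T)\,dT\ge c\int_{a_l}^{a_l+3\pi}T^{-m-1}dT.$$
Summing over all $l\ge0$ with $a_l+\pi\le b$ proves \eqref{J2}.

From now on $a,b\ge1/\varepsilon$, and $\varepsilon\le1/10$ is so small that $\vartheta$ is $1$-Lipschitz. We distinguish four cases.

\emph{$(i)$ $a\le b\le a+1$.} For $\tau\in[a,b]$ we have $\vartheta(\tau)\le\tau-a+\vartheta(a)\le\pi/2$. So
$$-\ip{\nu(a)}{\xi(b)-\xi(a)}=\int_a^b\varrho(\tau)\sin(\tau-a+\vartheta(a))\,d\tau\ge\max\Big\{J(a,b),\frac2\pi\int_a^b\frac{\vartheta(\tau)}{\tau^{m+1}}d\tau\Big\}.$$
By \eqref{J1} and $A\ge8\pi+1$, we get $P(b,a)\le-\frac{2\varepsilon}\pi\int_a^bW(\tau)\tau^{-1}d\tau$.

\emph{$(ii)$ $b\ge a+1$.} Let $a':=a-\vartheta(a)\ge a/2$. If $j(a)=0$, then $a-a'=\varepsilon/a$. Otherwise, $k=0$ on $[a',a]$ and $a-a'\le2\varepsilon$. In both cases
$$\|\xi(a)-\xi(a')\|\le\int_{a'}^a\varrho\le C\varepsilon a^{-m-1}.$$
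Since $\nu(a)=e^{ia'}$, \eqref{J1} yields
\begin{align*}
 P(b,a)&\le2\|\xi(b)-\xi(a')\|^2-Aa^{-m}J(a',b)+C\varepsilon a^{-2m-1}\\
 &\le-a^{-m}J(a',b)+C\varepsilon a^{-2m-1}.
\end{align*}
By \eqref{J2}, for small $\varepsilon$ this is at most $-ca^{-m}\int_a^bT^{-m-1}dT$. This suffices, because $W(\tau)\le2\tau^{-2m}$.

\emph{$(iii)$ $a-\pi\le b\le a$.} On $[b,a]$ we have $\varrho\le2^{m+1}a^{-m}$. Let $I:=\int_b^a\varrho$. Lemma \ref{lem:arc}, applied to $f=2^{-m-1}a^m\varrho$, gives $Aa^{-m}\ip{e^{ia}}{\xi(b)-\xi(a)}\le-2I^2$. As $\|\nu(a)-e^{ia}\|\le\vartheta(a)$,
$$P(b,a)\le-I^2+Aa^{-m}\vartheta(a)I\le Ca^{-2m}\vartheta(a)\min\{\vartheta(a),a-b\}.$$
Since $\vartheta$ is $1$-Lipschitz, the last term is at most $Ca^{-2m}\int_b^a\vartheta\le C\int_b^aW$.

\emph{$(iv)$ $b\le a-\pi$.} Here $P(b,a)\le Cb^{-2m}\le C\int_b^{b+\pi}W$.
\end{proof}

It remains to turn the spiral into a trajectory.

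\begin{theorem}\label{th:slow}
Let $n\ge2$, $\alpha,\gamma>0$ and $p\in\,]1,2[$. There is $h\in C^1(\R^n)\cap C^\infty(\R^n\setminus\{0\})$, strongly quasiconvex with modulus $\gamma$ and with $h(z)\le C\|z\|^p$ near $0$, for which some solution of \eqref{HB} satisfies, as $t\to+\infty$,
$$h(x(t))\asymp t^{-p/(2-p)},\qquad\|x(t)\|\asymp t^{-1/(2-p)}.$$
\end{theorem}

\begin{proof}
View $\mathbb C$ as a subspace of $\R^n$, and take $m:=1/(2-p)$, so that $2m-1=mp$. For small $\varepsilon$ and $\psi\ge1/\varepsilon$, define the speed and the level by
$$u(\psi):=\alpha\int_\psi^\infty\varrho(\tau)\exp\Big(-\int_\psi^\tau\tan\vartheta\Big)d\tau,\qquad\ell(\psi):=\int_\psi^\infty u^2\tan\vartheta.$$
We have $c\varepsilon(\tau-\psi-\pi)\le\int_\psi^\tau\tan\vartheta\le4\varepsilon(\tau-\psi)$. The first bound and $\varrho(\tau)\le2\psi^{-m}$ estimate $u$ from above. The second, used on $[\psi,\psi+1/\varepsilon]\subseteq[\psi,2\psi]$, estimates it from below. With constants independent of $\varepsilon$, we obtain
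\begin{equation}\label{scales}
 u\asymp\frac\alpha\varepsilon\psi^{-m},\qquad-\ell'\asymp\frac{\alpha^2}\varepsilon W,\qquad\ell\asymp\frac{\alpha^2}\varepsilon\psi^{-mp}.
\end{equation}
By Lemma \ref{lem:spiral}, $P(b,a)\le\Lambda(\ell(b)-\ell(a))$ for $b\le a$, with $\Lambda=C\varepsilon/\alpha^2$. Fix $\varepsilon$ so small that $1/\Lambda\ge\gamma$. From here on, constants may depend on $\varepsilon$ and $\alpha$. By \eqref{scales}, $-(\ell^{2/p})'\asymp W/\psi$. So Lemma \ref{lem:spiral} also provides $\mu>0$ such that
$$P(b,a)\le-2\mu\big(\ell(a)^{2/p}-\ell(b)^{2/p}\big),\qquad b\ge a.$$

Thus Proposition \ref{prop:interp} applies with $s_0:=\ell(1/\varepsilon)$, $y(\ell(\psi)):=\xi(\psi)$ and $\zeta(\ell(\psi)):=A\psi^{-m}\nu(\psi)$. It gives a function $h$ with the stated regularity, modulus and growth. For all $\psi$ beyond some $\psi_1$, we have $h(\xi(\psi))=\ell(\psi)$, and $\nabla h(\xi(\psi))$ is a multiple of $\nu(\psi)$. Differentiating the first identity, and using $\ip\nu{\xi'}=-\varrho\sin\vartheta$, determines this multiple:
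$$\nabla h(\xi)=\frac{u^2}{\varrho\cos\vartheta}\,\nu.$$

Let $\psi(t)$ be the inverse of $t(\psi):=\int_{\psi_1}^\psi\varrho/u$. Since $\varrho/u\asymp k+1/\psi$, it is defined for all $t\ge0$, and $\psi(t)\asymp t$ for large $t$. Put $x(t):=\xi(\psi(t))$. Then $\dot x=uie^{i\psi}$, and $u'=u\tan\vartheta-\alpha\varrho$ gives
$$\ddot x+\alpha\dot x=\frac{u^2}\varrho(i\tan\vartheta-1)e^{i\psi}=-\frac{u^2}{\varrho\cos\vartheta}\,\nu=-\nabla h(x).$$
Finally, $h(x(t))=\ell(\psi(t))\asymp t^{-mp}$ and $c\,h(x(t))^{1/p}\le\|x(t)\|\le Ct^{-m}$.
\end{proof}

Hence Theorem \ref{th:visc}$(b)$ is sharp. Letting $p\downarrow1$ shows that no rate $\mathcal O(t^{-1-\delta})$, $\delta>0$, can replace the one in Theorem \ref{th:visc}$(a)$. Combining Theorems \ref{th:hess} and \ref{th:slow}, we obtain the following dichotomy.

\begin{corollary}
Let $n\ge2$, $\alpha,\gamma>0$ and $\beta\ge0$. All trajectories of \eqref{DIN} converge exponentially, for every $C^1$ strongly quasiconvex function on $\R^n$ with modulus $\gamma$, if and only if $\beta>0$.
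\end{corollary}

\begin{remark}
In the example, $\|\nabla h(\xi(\psi))\|^2/h(\xi(\psi))\asymp1/\psi$ at the maximum points of $k$. So the Polyak--{\L}ojasiewicz inequality fails near the minimizer, and Theorem \ref{th:hess} does not follow from exponential rates based on that inequality, such as those in \cite{AMT}.
\end{remark}

\subsection{Discrete system: the heavy ball method}

An explicit discretization of \eqref{HB} is
\begin{equation}\label{alg}
 x_{k+1}=x_k+\theta(x_k-x_{k-1})-\eta\nabla h(x_k),\qquad k\ge1.
\end{equation}
We combine the usual descent inequality for nonconvex functions (see \cite{ZK}) with a discrete form of the cross term in $\Sigma$. This avoids the Polyak--{\L}ojasiewicz inequality, through which a factor $\gamma/L$ is lost in \cite{LMV}.

\begin{theorem}\label{th:disc}
Let $h$ be strongly quasiconvex with modulus $\gamma>0$ and have an $L$-Lipschitz gradient. Let $\theta\in[0,1[$ and $0<\eta<2(1-\theta)/L$, and set
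$$\delta:=1-\theta-\frac{\eta L}2,\qquad\rho:=\frac{\delta\eta\gamma}{8(1-\theta)}.$$
Then the sequence generated by \eqref{alg} satisfies, for all $k\ge1$,
$$\frac\gamma4\|x_k\|^2\le h(x_k)\le\frac{(1-\theta)\|x_1\|^2+\theta\|x_1-x_0\|^2}{\eta\,(1+\rho)^{k-1}}.$$
\end{theorem}

\begin{proof}
Let $d_k:=x_k-x_{k-1}$, so that $\eta\nabla h(x_k)=\theta d_k-d_{k+1}$. Define
$$E_k:=\eta h(x_k)+\frac\theta2\|d_k\|^2,\qquad M_k:=\frac{1-\theta}2\|x_k\|^2+\theta\ip{x_k}{d_k},\qquad V_k:=E_k+\frac\delta2M_k.$$
The descent lemma gives
$$\eta h(x_{k+1})\le\eta h(x_k)+\theta\ip{d_k}{d_{k+1}}-\Big(1-\frac{\eta L}2\Big)\|d_{k+1}\|^2,$$
and therefore $E_{k+1}\le E_k-\delta\|d_{k+1}\|^2$. Expanding $x_{k+1}=x_k+d_{k+1}$, we also find
$$M_{k+1}-M_k=-\eta\ip{\nabla h(x_k)}{x_k}+\frac{1+\theta}2\|d_{k+1}\|^2.$$
By \eqref{growth}, it follows that
\begin{equation}\label{Vdec}
 V_{k+1}\le V_k-\frac\delta2\|d_{k+1}\|^2-\frac{\delta\eta\gamma}4\|x_k\|^2.
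\end{equation}
Now use $\delta|\ip{x_k}{d_k}|\le\|d_k\|^2+\delta^2\|x_k\|^2/4$, $\delta\le1-\theta$ and $h(x_k)\le L\|x_k\|^2/2$. They give
\begin{equation}\label{Vbounds}
 \eta h(x_k)\le V_k\le\theta\|d_k\|^2+(1-\theta)\|x_k\|^2.
\end{equation}
In particular, $V_{k+1}\le2\|d_{k+1}\|^2+2(1-\theta)\|x_k\|^2$. Adding \eqref{char} at two distinct points with equal values shows that $\gamma\le L$, whence $\rho\le\delta/4$. So \eqref{Vdec} implies $(1+\rho)V_{k+1}\le V_k$, and \eqref{Vbounds} concludes the proof.
\end{proof}

\begin{remark}
The stepsize range contains the range $\eta\le(1-\theta^2)/L$ of \cite[Theorem 25]{LMV}, whose contraction factor is no better than $1-\eta\gamma^2/(4L)$. Here $\rho\ge\eta\gamma/16$ whenever $\eta\le(1-\theta)/L$. For fixed $\theta$ and $\eta=(1-\theta)/L$, the number of iterations per digit of accuracy thus drops from $\mathcal O(L^2/\gamma^2)$ to $\mathcal O(L/\gamma)$.

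This order is optimal for \eqref{alg}. Indeed, Goujaud, Taylor and Dieuleveut \cite{GTD} proved that no constant choice of $(\theta,\eta)$ has a worst-case factor better than $1-\mathcal O(\gamma/L)$, even over the strongly convex functions with modulus $\gamma$ and $L$-Lipschitz gradient.
\end{remark}

\section{Conclusions}

Strong quasiconvexity alone makes the second-order gradient system converge exponentially as soon as Hessian-driven damping is present. Without this damping it guarantees only polynomial rates, whose exponents we determined for $n\ge2$. We have not settled the optimal rates for \eqref{HB} when $n=1$, nor the true dependence on $n$ and $\beta$ of the exponent in Theorem \ref{th:hess}.

\end{document}
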